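\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{Top Trading Cycles in Uniform Random Markets: A Short Proof of the Asymptotic Irrelevance of Priorities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a one-to-one market with $n$ agents and $n$ objects, whose preferences and priorities are independent uniformly random rankings. Che and Tercieux (2026) prove that the priority ranks realized under Top Trading Cycles (TTC) are asymptotically distributed as if priorities were ignored. We give a short, self-contained proof. It clears cycles one at a time along a path and counts the steps, and it needs no analysis of the rounds of TTC. It also yields a rate: each object's realized priority rank agrees with a priority-blind benchmark except with probability at most $6(1+\log n)/n$.
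\end{abstract}

\section{Introduction}

School seats, public housing and other indivisible objects are commonly allocated using two kinds of rankings: the agents' preferences over objects and the objects' priorities over agents. A designer would like the allocation to be efficient. She would also like to avoid justified envy, which arises when an agent prefers an object that went to someone of lower priority.

Top Trading Cycles (TTC), adapted to priorities by \citet{AS03} from \citet{SS74}, is the standard efficient mechanism that takes priorities into account. Agents point to their favorite objects, objects point to their highest-priority agents, and trades are carried out along the cycles. Random Serial Dictatorship (RSD), in which agents choose in a random order, is efficient too, but never consults the priorities.

How much does TTC gain by consulting them? \citet{CT26} answer this question for the one-to-one market with $n$ agents, $n$ objects and iid uniform rankings. Define an object's \emph{priority rank} as the position of its recipient in its priority order. Their main theorem says that, as $n\to\infty$, the normalized priority ranks of any fixed number of objects become iid uniform and independent of the agents' preference ranks, as they are under RSD. The empirical distribution of all $n$ normalized priority ranks becomes uniform as well.

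Two facts lie behind the theorem. Few objects leave in \emph{short cycles}, those with one agent and one object. And most objects leave while still pointing near the top of their lists. To prove the first fact, Che and Tercieux enumerate spanning rooted forests and show that the market size follows a Markov chain across rounds. They then use asymptotics for random bipartite mappings to show that there are $o(n)$ rounds, and they bound the expected number of short cycles per round. For the second fact, they invoke a separate theorem on all Pareto efficient matchings \citep{CT18}.

This paper obtains both facts from one count. We run TTC by following a single path of pointers and clearing a cycle whenever the path meets itself. Suppose $m$ agents remain. The next pointer is then uniform over $m$ candidates, so it closes a short cycle with probability at most $1/m$, and finding it takes at most $n/m$ list entries on average. Moreover, at most $3m$ steps are still to come. The sum of $1/m$ over all steps is therefore at most $3H_n$, where $H_n:=1+\frac12+\dots+\frac1n$. An exchange of unread list entries completes the proof.

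The argument relies on no outside result, and it proves somewhat more than the original. In the same market, the expected number of short cycles is $O(\log n)$, where $o(n)$ was known. The priority ranks can also be coupled with iid uniform ranks so that, on average, only $O(\log n)$ of them differ. The Markov chain theorem of Che and Tercieux is no longer needed. Since it is of independent interest, we include a separate short proof of it.

The paper draws on three lines of work. The first and closest is \citet{CT26}, whose proof is the only earlier one we know. The theorem is theirs, as are the reduction to the two facts above and the idea of exchanging agents below an object's final pointer. They also observe, in their Appendix A.1, that a participant whose target has just left points anew uniformly. What we add is the step count, which replaces their analysis of rounds and their appeal to \citet{CT18}. We also recast their exchange as a single involution, which removes the conditioning and stochastic dominance arguments of their Appendix D.

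Second, clearing cycles one at a time is an old device. It is well known that the order of clearing is immaterial; see, e.g., \citet{Carroll}. Following a chain of requests until it closes is the idea of the ``you request my house--I get your turn'' algorithm of \citet{AS99}. It is also the idea of the cycle-popping algorithm of \citet{Wilson96} for random spanning trees.

Third, revealing random lists only as an algorithm reads them goes back to the analyses of deferred acceptance by \citet{Wilson72} and \citet{Knuth76}. \citet{Ortega} has recently applied this method to immediate acceptance. For the Shapley--Scarf market, where each object has its own fixed owner, \citet{FP95} and \citet{Knuth96} analyze TTC under random preferences.

Section~\ref{sec:example} illustrates the argument, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:path} counts the steps, and Section~\ref{sec:irrelevance} proves the theorem. Section~\ref{sec:discussion} discusses justified envy, the Markov chain and the role of the assumptions.

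\section{Example}\label{sec:example}

Take agents $1,2,3$ and objects $a,b,c$ with the following lists, best entry first.
\[
\begin{array}{c|ccc}
1&\underline{a}&\underline{b}&\underline{c}\\
2&\underline{b}&c&a\\
3&\underline{a}&c&b
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
a&\underline{2}&3&1\\
b&\underline{3}&1&2\\
c&\underline{2}&\underline{1}&3
\end{array}
\]
Start at agent $1$ and follow the pointers:
\[
1\to a\to 2\to b\to 3\to a.
\]
The path has met itself, so we clear the cycle $(a,2,b,3)$. Agent $2$ receives $b$ and agent $3$ receives $a$. Agent $1$, now alone on the path, resumes reading her list, skips $b$ and points to $c$. Object $c$ skips agent $2$ and points back to her, which closes a short cycle. Only the underlined entries have been read.

Two features of this run hold in general. First, when agent $1$ resumes, everything she has read so far is gone. The past therefore says nothing about how she ranks what remains. Second, an object in a long cycle never reads its recipient's name. Exchanging $3$ and $1$ in the list of $a$ moves its priority rank from $2$ to $3$ and leaves the run unchanged.

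\section{Model}\label{sec:model}

There is a set $I=\{i_1,\dots,i_n\}$ of agents and a set $O=\{o_1,\dots,o_n\}$ of objects. Agent $i$ has a strict ranking $P_i$ of all objects, and object $o$ has a strict ranking $\succ_o$ of all agents. We call agents and objects \textbf{vertices}, and their rankings \textbf{lists}. In the \textbf{balanced uniform market}, the $2n$ lists are independent and uniformly distributed.

At any moment, each remaining vertex \textbf{points} to the first remaining vertex on its list. To \textbf{clear} a cycle of the resulting directed graph is to give each agent on it the object she points to, and to remove the cycle's vertices. A cycle is \textbf{short} if it has two vertices, and \textbf{long} otherwise.

\medskip
$\square$ \textbf{TTC:} In each round, clear all cycles of the current graph. Stop when no agent or no object is left. We write $\mu:I\to O$ for the resulting matching.
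\medskip

Let $R_i$ be the position of $\mu(i)$ in the list of $i$, and let $R_o$ be the position of $\mu^{-1}(o)$ in the list of $o$. Let $R_o^*$ be the position of the agent to whom $o$ points when its cycle is cleared. The recipient of $o$ is still present at that moment. Hence $R_o\ge R_o^*$, with equality exactly when the cycle is short.

RSD serves only as a benchmark. Since it does not use $\succ$, its priority ranks are iid uniform on $\{1,\dots,n\}$ and independent of the preferences and the matching.\footnote{The agents' ranks have the same distribution under the two mechanisms \citep{PS11,Carroll}. This helps in interpreting Theorem~\ref{thm:main}, but no proof below uses it.}

\section{Path Implementation of TTC}\label{sec:path}

We start from the standard fact that TTC need not be run in rounds.

\begin{lemma}\label{lem:order}
For any profile of lists, every procedure that clears one cycle of the current graph at a time, until the market is empty, clears the same cycles as TTC.
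\end{lemma}

\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

We use the following procedure. It maintains a path of distinct remaining vertices, each of which, except the last, points to the next.

\medskip
$\square$ \textbf{Path procedure:} Whenever the path is empty and the market is not, place the lowest-indexed remaining agent on the path. In each \textbf{step}, the last vertex $v$ of the path reads its list, resuming where it last stopped, until it reaches a remaining vertex $w$. If $w$ is not on the path, append it. Otherwise, clear the cycle formed by the part of the path from $w$ to $v$, and keep the part before $w$.
\medskip

The procedure has the following property:
\begin{equation}\label{eq:fresh}
\text{when a vertex begins a step, every entry it has already read has left the market.}
\end{equation}
Indeed, in any earlier step, $v$ skipped departed entries and stopped at some $w$. Since $v$ survived that step, $w$ was appended directly after it. So $v$ can be last again only once $w$ has been cleared.

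By \eqref{eq:fresh}, each step finds the vertex to which $v$ points. Lemma~\ref{lem:order} therefore applies, and the procedure clears the cycles of TTC. In particular, object $o$ reads exactly $R_o^*$ entries in all.

\begin{proposition}\label{prop:path}
In the balanced uniform market, every object $o$ satisfies
\[
\Pr\{R_o=R_o^*\}\le \frac{3H_n}{n}
\qquad\text{and}\qquad
\E[R_o^*]\le 3H_n .
\]
\end{proposition}

\begin{proof}
Let $m_s$ be the number of agents, and thus of objects, remaining when step $s$ begins. Every step appends a vertex or clears a cycle. Each of the $2m_s$ remaining vertices is appended at most once, and at most $m_s$ cycles are still to be cleared. So at most $3m_s$ steps remain, counting step $s$. In other words, there are at most $3n$ steps, and the $j$th step from the end has $m_s\ge\lceil j/3\rceil$. For every profile, then,
\begin{equation}\label{eq:count}
\sum_s\frac1{m_s}\le\sum_{j=1}^{3n}\frac1{\lceil j/3\rceil}=3H_n .
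\end{equation}

Now condition on all entries read before step $s$. They determine whether the step takes place, the number $m_s$, and the vertex $v$ that takes it. The unread part of the list of $v$ is still in uniformly random order, and by \eqref{eq:fresh} it contains all $m_s$ remaining vertices of the other side. This has two consequences. First, $w$ is uniform among these vertices. A short cycle closes only if $w$ is the predecessor of $v$ on the path, which has probability at most $1/m_s$. Second, each entry that $v$ reads ends the step with conditional probability at least $m_s/n$. So $v$ reads at most $n/m_s$ entries in expectation.

Summing over steps and using \eqref{eq:count}, we obtain
\[
\E\big[\#\{o:R_o=R_o^*\}\big]\le \E\sum_s\frac1{m_s}\le 3H_n,
\qquad
\E\sum_{o\in O}R_o^*\le \E\sum_s\frac n{m_s}\le 3nH_n .
\]
TTC treats objects symmetrically, so $(R_o,R_o^*)$ has the same distribution for every $o$. Dividing by $n$ gives both bounds.
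\end{proof}

\section{The Asymptotic Irrelevance of Priorities}\label{sec:irrelevance}

TTC never looks past position $R_o^*$ in the list of $o$. If the recipient of $o$ lies beyond that position, we may move her to any other position beyond it. The next lemma does so for all objects at once, using an auxiliary lottery.

\begin{lemma}\label{lem:swap}
In the balanced uniform market, one can construct random variables $(U_o)_{o\in O}$ that are iid uniform on $\{1,\dots,n\}$, jointly independent of $(P,\mu)$, and satisfy
\[
\Pr\{R_o\ne U_o\}\le \Pr\{R_o=R_o^*\}+\frac{\E[R_o^*]}{n}
\qquad\text{for every }o\in O.
\]
\end{lemma}

\begin{proof}
Draw $Z=(Z_o)_{o\in O}$ iid uniformly from $\{1,\dots,n\}$, independently of the lists. The state $\omega=(P,\succ,Z)$ is then uniform on a finite set. Call $o$ \emph{free} if both $R_o>R_o^*$ and $Z_o>R_o^*$. Define a new state $\Phi(\omega)$ as follows: for every free $o$, exchange the agents in positions $R_o$ and $Z_o$ of its list, and replace $Z_o$ by the old value of $R_o$.

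As long as $o$ remains in the original run of TTC, so does the agent in position $R_o^*$ of its list. Its pointer is thus determined by its first $R_o^*$ entries, which $\Phi$ does not touch. By induction on rounds, TTC runs identically at $\omega$ and $\Phi(\omega)$. Hence $\Phi$ preserves $P$, $\mu$ and every $R_o^*$. It interchanges the values of $R_o$ and $Z_o$ for free objects, and preserves them for the others. The same objects are therefore free at $\Phi(\omega)$, and $\Phi(\Phi(\omega))=\omega$.

So $\Phi$ is a bijection, and $\Phi(\omega)$ is uniform. Let $U$ be the lottery component of $\Phi(\omega)$. Then $(P,\mu,U)$ has the same distribution as $(P,\mu,Z)$, so $U$ is iid uniform and independent of $(P,\mu)$. Finally, $U_o=R_o$ whenever $o$ is free. And $o$ is free unless $R_o=R_o^*$ or $Z_o\le R_o^*$, where the latter event has probability $\E[R_o^*]/n$.
\end{proof}

A bar over a rank denotes division by $n$. We use the notion of convergence of \citet[Definition 1]{CT26}.

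\begin{definition}
For each $n$, let $W$ and $V$ be random vectors in $[0,1]^{O\cup I}$. Given $K$, let $F^n$ and $G^n$ be their respective joint distribution functions on the coordinates $o_1,\dots,o_K,i_1,\dots,i_n$. Then $W$ \textbf{converges in distribution to} $V$ if
\[
|F^n(x,y^n)-G^n(x,y^n)|\longrightarrow0
\]
for every fixed $K$, every $x\in[0,1]^K$ and every sequence $y^n\in[0,1]^n$.
\end{definition}

Parts (a) and (b) below are Theorem 2 of \citet{CT26}. The bound \eqref{eq:main} strengthens them.

\begin{theorem}[Irrelevance]\label{thm:main}
Consider TTC in the balanced uniform market. There are random variables $(U_o)_{o\in O}$, iid uniform on $\{1,\dots,n\}$ and jointly independent of $(P,\mu)$, hence of $(R_i)_{i\in I}$, such that
\begin{equation}\label{eq:main}
\Pr\{R_o\ne U_o\}\le\frac{6H_n}{n}\qquad\text{for every }o\in O.
\end{equation}
Consequently, as $n\to\infty$:
\begin{enumerate}
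\item[(a)] $(\bar R_{o_1},\dots,\bar R_{o_n},\bar R_{i_1},\dots,\bar R_{i_n})$ converges in distribution to $(\bar U_{o_1},\dots,\bar U_{o_n},\bar R_{i_1},\dots,\bar R_{i_n})$.
\item[(b)] For every $x\in[0,1]$, $\frac1n\sum_{o\in O}\mathbf 1_{\{\bar R_o\le x\}}\overset{p}{\longrightarrow}x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:swap} and Proposition~\ref{prop:path} give \eqref{eq:main}. Its right side tends to zero, since $H_n\le1+\log n$.

(a) The two vectors agree on the coordinates $o_1,\dots,o_K,i_1,\dots,i_n$ except with probability at most $6KH_n/n$. Hence $|F^n-G^n|\le 6KH_n/n$ at every point.\footnote{Taking the $\bar U_o$ to be uniform on $[0,1]$ instead would change $G^n$ by at most $K/n$.}

(b) Replacing each $\bar R_o$ by $\bar U_o$ changes the average by at most $\frac1n\#\{o:R_o\ne U_o\}$, which has mean at most $6H_n/n$. The new average has mean $\lfloor nx\rfloor/n$ and variance at most $1/(4n)$. Markov's and Chebyshev's inequalities give the claim.
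\end{proof}

The bound used in (a) holds for all events, and $K$ may grow with $n$. Thus, for any deterministic set $A$ of $o(n/\log n)$ objects, the total variation distance between $(P,\mu,(R_o)_{o\in A})$ and $(P,\mu,(U_o)_{o\in A})$ tends to zero.

\section{Discussion}\label{sec:discussion}

\subsection{Justified Envy}

\citet[Proposition 2]{CT26} also compare three measures of justified envy under TTC and RSD in the balanced uniform market. We do not repeat those computations. They depend on the analysis of rounds only through the fact that the expected number of short cycles is $o(n)$. Proposition~\ref{prop:path} bounds this number by $3H_n$, so those comparisons no longer need the Markov chain either.

\subsection{The Markov Chain of Rounds}

The description of the rounds in \citet[Theorem 1]{CT26} plays no part above, but it too has a short proof. Here the market may be unbalanced.

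\begin{theorem}[Che and Tercieux]\label{thm:markov}
Consider TTC in a one-to-one market with any numbers of agents and objects, whose lists are independent and uniform. The numbers of agents and objects present in successive rounds form a Markov chain. A round that starts with $k$ agents and $\ell$ objects assigns exactly $m$ agents, $1\le m\le\min\{k,\ell\}$, with probability
\[
p_{k,\ell;m}=\frac{m(k+\ell-m)}{(k\ell)^{m+1}}\cdot\frac{k!}{(k-m)!}\cdot\frac{\ell!}{(\ell-m)!}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:markov}.
\end{proof}

The reason is that earlier rounds bias the current pointers only through a product of weights, one for each cycle. This product has the same average whichever vertices lie on cycles, so it does not affect who is cleared. No forests need to be counted.

\subsection{The Role of the Assumptions}

The proof of Lemma~\ref{lem:swap} needs only that priorities be iid uniform and independent of preferences. Proposition~\ref{prop:path} uses uniformity on both sides, and some assumption on preferences is necessary: if all agents have the same list, every cycle is short. We prove nothing about the partially correlated and many-to-one markets that Che and Tercieux explore by simulation.

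\section{Conclusion}

In the balanced uniform market, the asymptotic irrelevance of priorities does not depend on how TTC unfolds round by round. Along a single path, every new pointer is uniform, and the number of steps left is at most three times the number of agents left. These two facts show that almost every object is assigned after reading a vanishing fraction of its list, without reaching its recipient. The recipient's position is then close to uniform.

\section*{Appendix}
\appendix
\numberwithin{lemma}{section}

\section{Proof of Lemma~\ref{lem:order}}\label{app:order}

Each vertex has one outgoing edge, so distinct cycles are disjoint, and clearing one leaves the others intact. In particular, TTC is itself a procedure of the stated kind, once the cycles of each round are cleared in turn.

We show by induction on $n$ that any two such procedures clear the same cycles. Let their first cycles be $C$ and $D$. If $C=D$, apply the induction hypothesis to the market that remains. If $C\ne D$, the induction hypothesis lets us assume that the first procedure clears $D$ next and the second clears $C$ next. They then face the same smaller market, and the induction hypothesis applies again. \qed

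\section{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

This appendix is not used for Theorem~\ref{thm:main}. As in \citet{FP95} and \citet{CT26}, the proof carries a uniformity property of the surviving pointers from round to round.

Let $N$ consist of $k\ge1$ agents and $\ell\ge1$ objects. A \emph{map} $g$ on $N$ sends each vertex to a vertex on the other side. Let $C(g)$ be the set of vertices on its cycles, and let $|\gamma|$ be the number of agents on a cycle $\gamma$. For $0\le q<1$, put
\[
w_q(g):=\prod_{\gamma\text{ a cycle of }g}\big(1-q^{|\gamma|}\big).
\]
For a set $C$ of $m\ge1$ agents and $m$ objects,
\begin{equation}\label{eq:cyclic}
C(g)=C\iff g\text{ permutes }C\text{, and the edges starting in }N\setminus C\text{ form no cycle.}
\end{equation}
The two conditions on the right concern disjoint sets of edges, so they are independent when $g$ is uniform.

The first lemma is an averaged form of \citet[Exercise 3.6]{Lovasz}, which Che and Tercieux also use. We prove it directly.

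\begin{lemma}\label{lem:weight}
If $g$ is a uniform map on $N$, then $\E[w_q(g)\mid C(g)]=1-q$.
\end{lemma}

\begin{proof}
Condition on $C(g)=C$, where $C$ has $m$ agents. By \eqref{eq:cyclic}, $g$ restricted to $C$ is a uniform pair of bijections. So $g\circ g$ is a uniform permutation of the $m$ agents, with cycle lengths $|\gamma|$. Let $W_m$ be the mean of $\prod_\gamma(1-q^{|\gamma|})$ for such a permutation, with $W_0=1$. The cycle through a given agent has uniform length in $\{1,\dots,m\}$, and given that cycle, the other agents are permuted uniformly. If $W_j=1-q$ for $1\le j<m$, then
\[
mW_m=\sum_{j=1}^m(1-q^j)W_{m-j}=(1-q)\sum_{j=1}^{m-1}(1-q^j)+(1-q^m)=m(1-q).
\]
The lemma follows by induction.
\end{proof}

\begin{lemma}\label{lem:redraw}
Let $C\subset N$ have $m$ agents and $m$ objects, with $1\le m<\min\{k,\ell\}$, and put $q=(k-m)(\ell-m)/(k\ell)$. Let each vertex of $N\setminus C$ independently draw a uniform target on the other side of $N$, and let $A$ be the event that these edges form no cycle. Let each vertex whose target is in $C$ then independently redraw a uniform target on the other side of $N\setminus C$. This yields a map $g$ on $N\setminus C$. Then $\Pr(A)=1-q$, and given $A$, the distribution of $g$ is proportional to $w_q$.
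\end{lemma}

\begin{proof}
Unconditionally, $g$ is uniform. Independently of $g$ and of one another, agents keep their first draws with probability $(\ell-m)/\ell$, and objects with probability $(k-m)/k$. The event $A$ occurs exactly when no cycle of $g$ consists entirely of kept draws. The cycles are disjoint, so $\Pr(A\mid g)=w_q(g)$. Lemma~\ref{lem:weight} gives the first claim, and Bayes' rule the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
By \eqref{eq:cyclic} and Lemma~\ref{lem:redraw}, a uniform map on $N$ has exactly $m$ agents on cycles with probability
\[
\binom km\binom\ell m\frac{(m!)^2}{(k\ell)^m}\left(1-\frac{(k-m)(\ell-m)}{k\ell}\right)=p_{k,\ell;m}.
\]
This also holds for $m=\min\{k,\ell\}$, since no cycle can then form outside $C$ and the last factor is one.

Let $g_t$ be the map of pointers in round $t$. We claim that, given the cycles cleared in all earlier rounds, the distribution of $g_t$ is proportional to $w_q$ for some $q\in[0,1)$ determined by those cycles. For $t=1$, take $q=0$.

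Suppose the claim holds for round $t$, and let $N$ be the vertex set of that round. Condition further on the cycles of $g_t$, let $C=C(g_t)$, and suppose another round follows. The weight $w_q$ depends only on the cycles, so the edges starting in $N\setminus C$ are now uniform among configurations with no cycle. That is, they are distributed as the first draws in Lemma~\ref{lem:redraw} given $A$. In round $t+1$, the vertices that pointed outside $C$ keep their pointers. A vertex that pointed into $C$ has so far read only entries that are now gone. Given $g_1,\dots,g_t$, such vertices therefore point anew uniformly and independently in $N\setminus C$. Lemma~\ref{lem:redraw} gives the claim for round $t+1$.

By Lemma~\ref{lem:weight}, weighting a uniform map by $w_q$ does not change the distribution of $C(g)$. Hence, whatever cycles were cleared earlier, a round with $k$ agents and $\ell$ objects assigns $m$ agents with probability $p_{k,\ell;m}$.
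\end{proof}

\end{document}
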